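\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\vol}{\operatorname{vol}}

\title{Sharp R\'enyi Differential Privacy Rates for Conjugate Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geumlek, Song and Chaudhuri \cite{gsc} proved that one draw from the conjugate posterior of a bounded exponential family satisfies R\'enyi Differential Privacy (RDP), with some finite privacy parameter that may depend on the number of records $n$. We bound this parameter from above and below, for every such family, by a modulus of continuity of the posterior mode. The bounds identify exactly the families whose guarantee is uniform in $n$. For a finite data domain the privacy loss is either bounded or of order $\log n$, and for a hierarchical log-linear model it is bounded if and only if the model is decomposable. For statistics with a density bounded above and below it has order $n$. In these cases we also find the exact order of data downweighting, or of prior strength, needed to reach a fixed privacy level.
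\end{abstract}

\section{Introduction}

Statistical models are routinely fitted to records that their owners wish to keep confidential. A Bayesian analyst who publishes a draw from the posterior is already publishing something random, and may hope that this randomness protects the records. Such protection is useful only if it survives as the data set grows.

R\'enyi Differential Privacy \cite{mironov} is well suited to measuring it. Geumlek, Song and Chaudhuri \cite{gsc} showed that sampling from the conjugate posterior of an exponential family with bounded sufficient statistics is $(\lambda,\epsilon)$-RDP for all orders $\lambda$ below a threshold $\lambda^*$. They also showed that any privacy level can be reached by downweighting the data or by strengthening the prior. These are existence results. They give no rate for $\epsilon$ in terms of $n$, and they do not say how much of the data must be given up.

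We answer both questions. Our main theorem bounds the privacy loss on both sides by the amount that one record can move the posterior mode. It shows that the Beta and Dirichlet examples, where the loss is bounded in $n$, are special. For the Ising model on a triangle with a symmetric conjugate prior, the loss is $(4+o(1))\log n$ however strong that prior is. There are then neighboring data sets that a single draw tells apart with probability tending to one. Logarithmic growth occurs in every non-decomposable hierarchical log-linear model, and the growth is faster for continuous data. We also determine the cost of the two repairs proposed in \cite{gsc}, and find that which one is cheaper depends on the family.

\section{Background}

\subsection{Privacy Model.}
Two data sets of $n$ records are \emph{neighboring} if one is obtained from the other by replacing a record. For $\lambda>1$ the R\'enyi divergence is $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\int P^\lambda Q^{1-\lambda}$. We write $D_1$ for the KL divergence. The divergence is nondecreasing in $\lambda$.

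\begin{definition}[RDP \cite{mironov}]
A mechanism is $(\lambda,\epsilon)$-RDP if its output laws $P,Q$ on any two neighboring data sets satisfy $D_\lambda(P\|Q)\le\epsilon$.
\end{definition}

A mechanism is $(\epsilon,\delta)$-DP if instead $P(U)\le e^\epsilon Q(U)+\delta$ for all events $U$. By \cite{mironov}, $(\lambda,\epsilon)$-RDP with $\lambda>1$ implies $(\epsilon+\frac{\log(1/\delta)}{\lambda-1},\delta)$-DP for each $\delta\in(0,1)$.

\subsection{Posterior Sampling.}
The mechanisms studied here release one exact draw of the parameter from a conjugate posterior. Section~\ref{sec:exp} treats general exponential families, and Section~\ref{sec:loglin} treats finite data domains. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the family, the original prior, the order $\lambda$ and, where there is one, the target $\epsilon$. Rates in $n$ refer to all sufficiently large $n$.

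\subsection{Related Work.}
Early guarantees for posterior sampling rely on boundedness or Lipschitz conditions on the log-likelihood \cite{dimitrakakis,wang,foulds,zhang}. The work closest to ours is \cite{gsc}, whose mechanisms and divergence formula we use. For Beta and Dirichlet posteriors the normalizing constant is explicit, and the divergence can be evaluated or bounded directly \cite{gsc,ponnoprat,zhou}. Recently Zhou and Liu \cite{zhou} expressed the loss of a general posterior through exponential moments of the log-likelihood ratio, and bounded it under sub-Gaussian and sub-exponential hypotheses. For a general conjugate family the tail parameters in those hypotheses are themselves unknown functions of $n$. Strongly log-concave priors give bounds free of $n$ \cite{minami,gsc,gopi}, but the conjugate prior of a bounded family is never strongly log-concave. We know of no earlier two-sided bound for general conjugate families, nor of an earlier characterization of uniform privacy.

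Our arguments concern an exponential family near the boundary of its mean space. For finite support, Mat\'u\v{s} \cite{matus} describes variances and divergences along segments approaching the boundary, and Letac and Massam \cite{letac} relate the conjugate normalizing constant to the faces of the marginal polytope. Logarithmic bounds on natural parameters, of the kind in Lemma~\ref{lem:finite}, appear in Straszak and Vishnoi \cite{straszak}. The estimates in Lemma~\ref{lem:density} are of the kind known for the entropic barrier \cite{bubeck}. The Hessian comparison in Lemma~\ref{lem:modulus} is the generalized self-concordance of Bach \cite{bach}, and the integration by parts in Lemma~\ref{lem:mode} is a standard device for log-concave measures.

Decomposable models have several algebraic characterizations \cite{geiger}. Their conjugate priors are built from Dirichlet laws \cite{dawid}, so the bounded half of Theorem~\ref{thm:hier} is to be expected. Its main content is the converse, together with the rate.

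\section{Sharp RDP Bounds for Exponential Family Posterior Sampling}\label{sec:exp}

This section relates the privacy of a posterior draw to the stability of the posterior mode.

\subsection{Background: Exponential Families}

Let $p(x|\theta)=h(x)\exp(S(x)\cdot\theta-A(\theta))$ for $x\in\calX$, where $S:\calX\to\R^d$. Let $\nu_\theta$ be the law of $S(x)$ under $p(\cdot|\theta)$. These laws have a common support $\calS$, whose convex hull we call $K$. The following is assumed throughout.

\begin{assumption}
The family is minimal and $\Delta$-bounded, so that $K$ is a convex body of diameter at most $\Delta$. The parameter ranges over the whole natural parameter space, which is $\R^d$. Every record has $S(x)\in K$.
\end{assumption}

The last condition only excludes records lying outside the convex support of the model. We normalize $A(0)=0$ and write $\nu=\nu_0$.

We use the following standard facts \cite{bn}. The mean and covariance of $\nu_\theta$ are $\nabla A(\theta)$ and $\nabla^2A(\theta)$. The map $\nabla A$ is a diffeomorphism of $\R^d$ onto $\inte K$. Its inverse is $\psi=\nabla A^*$, where $A^*$ is the convex conjugate of $A$.

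The conjugate distributions have densities
\[
P_{s,N}(\theta)=\exp\big(s\cdot\theta-NA(\theta)-C(s,N)\big).
\]
They are normalizable exactly when $N>0$ and $s/N\in\inte K$ \cite{dy}, and the mode is $\psi(s/N)$. Translating $S$ changes neither the model nor this class of distributions. We may therefore take the prior to be $P_{0,\alpha_0}$, with $0\in\inte K$.

Let $w\ge2$ be the least number with $K-K\subseteq wK$. In this notation the threshold of \cite{gsc} is
\[
\lambda^*=1+\alpha_0/w .
\]
We measure natural parameters in the norm $\|\theta\|=\max_{v\in K-K}v\cdot\theta$.

\begin{definition}
For $0<t\le1$ and $\ell>0$, the \emph{modulus} of the family is
\[
\omega(t,\ell)=\max\big\{\|\psi(\mu)-\psi(\mu')\| : \mu,\mu'\in(1-t)K,\ \mu-\mu'\in\ell(K-K)\big\}.
\]
\end{definition}

Here $t$ is the distance from the boundary that the prior enforces, and $\ell$ is the influence of one record. The modulus involves no integration over $\theta$.

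\paragraph{Beta-Bernoulli System.}
With a symmetric prior, $K=[-\frac12,\frac12]$, $w=2$ and $\psi(\mu)=\log\frac{1+2\mu}{1-2\mu}$. Hence $\omega(t,\ell)\le4\ell/t$, which stays bounded when $t$ and $\ell$ both have order $1/n$.

\subsection{Mechanisms and Privacy Guarantees}

Algorithm~\ref{alg} contains the three exponential family mechanisms of \cite{gsc}. The \emph{Direct Posterior} has $r=m=1$, the \emph{Diffused Posterior} has $m=1$, and the \emph{Concentrated Posterior} has $r=1$.

\begin{algorithm}[h]
\caption{Conjugate Posterior Sampling \cite{gsc}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\alpha_0$, records $x_1,\dots,x_n$, coefficients $r,m\in(0,1]$
\STATE Set $\alpha=\alpha_0/m$, $N=\alpha+rn$ and $s=r\sum_iS(x_i)$.
\STATE Release $\theta\sim P_{s,N}$.
\end{algorithmic}
\end{algorithm}

Let $\epsilon_n(\lambda;r,m)$ be the least $\epsilon$ for which Algorithm~\ref{alg} is $(\lambda,\epsilon)$-RDP, and let $\epsilon_n(\lambda)=\epsilon_n(\lambda;1,1)$. The direct sampling theorem of \cite{gsc} says that $\epsilon_n(\lambda)<\infty$ for $\lambda<\lambda^*$. It rests on the identity
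\begin{equation}\label{eq:renyi}
D_\lambda(P_{s+v,N}\|P_{s,N})=\frac{C(s+\lambda v,N)-\lambda C(s+v,N)}{\lambda-1}+C(s,N).
\end{equation}
The integral defining $C$ usually has no closed form. Let $\hat\epsilon_n(\lambda;r,m)$ be the supremum of the right side of \eqref{eq:renyi} over neighboring data sets when $C(s,N)$ is replaced by the maximized exponent $NA^*(s/N)$. Our main result follows.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $r,m\in(0,1]$ and $\lambda\ge1$. Then
\begin{equation}\label{eq:lower}
\epsilon_n(\lambda;r,m)\ \ge\ \frac{r}{168\,d^2w^2}\;\omega\Big(\frac{\alpha+r}{N},\frac rN\Big)-1 .
\end{equation}
For every $\tau>0$ such that $a=\alpha-rw(\lambda-1+\tau)$ is positive,
\begin{equation}\label{eq:upper}
\epsilon_n(\lambda;r,m)\ \le\ W+\frac{2d}{\tau},\qquad\text{where } W=r\,\omega\Big(\frac aN,\frac{(\lambda+2\tau)r}{N}\Big).
\end{equation}
If also $\lambda>1$, then
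\begin{equation}\label{eq:exact}
\big|\epsilon_n(\lambda;r,m)-\hat\epsilon_n(\lambda;r,m)\big|\ \le\ \frac{2\tau W}{\min(1,\lambda-1)}+\frac{2d}{\tau}.
\end{equation}
\end{theorem}

For the Direct Posterior one may take $\tau=(\lambda^*-\lambda)/2$, so \eqref{eq:upper} covers every order that \cite{gsc} covers. The two bounds then evaluate $\omega$ at arguments that differ only by constant factors. They have the same order whenever such a change alters $\omega$ by a bounded factor, as it does for all the rates computed below. In the logarithmic and linear cases, \eqref{eq:exact} also captures the leading constant.

The first consequence is that, uniformly in $n$, direct sampling gives either RDP at all orders below $\lambda^*$ or no differential privacy at all.

\begin{theorem}\label{thm:uniform}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_n\epsilon_n(\lambda)<\infty$ for every $1\le\lambda<\lambda^*$.
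\item[(b)] For some $\epsilon<\infty$ and $\delta<1$, the Direct Posterior is $(\epsilon,\delta)$-DP for all $n$.
\item[(c)] For some $c>0$ and all $\theta$, $\ \nabla^2A(\theta)\succeq c\,\operatorname{dist}(\nabla A(\theta),\partial K)\,I$.
\end{enumerate}
If they fail, there is a sequence of pairs of neighboring data sets whose posteriors have total variation distance tending to $1$.
\end{theorem}

Condition (c) does not mention the prior. When it fails, no fixed conjugate prior helps, and $r$ or $m$ has to depend on $n$. We describe this dependence as follows.

\begin{definition}
The Diffused Posterior has \emph{critical scale} $a_n$ if for every $\lambda>1$ and $\epsilon>0$ there are $c,M>0$ such that, for all large $n$, every $r\le ca_n$ achieves $(\lambda,\epsilon)$-RDP and no $r\in[Ma_n,1]$ does. The critical scale of the Concentrated Posterior is defined in the same way with $m$ in place of $r$.
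\end{definition}

Under (c) both critical scales equal $1$; see the end of the proof of Theorem~\ref{thm:uniform}.

\subsection{Extension: Continuous Data}

Continuous families never satisfy (c), and their privacy loss is large.

\begin{theorem}\label{thm:cont}
\begin{enumerate}
\item[(a)] Unless $K$ is a polytope whose vertices are all atoms of $\nu$, we have $\sum_n\epsilon_n(1)/n^2=\infty$. In particular $\epsilon_n(\lambda)\ge n/\log^2n$ for infinitely many $n$, for every $\lambda\ge1$.
\item[(b)] Suppose $\nu$ has a Lebesgue density bounded above and away from zero on $K$. Then for $1<\lambda<\lambda^*$,
\[
\epsilon_n(\lambda)\asymp n\qquad\text{and}\qquad\epsilon_n(\lambda)=\hat\epsilon_n(\lambda)+O(\sqrt n).
\]
The critical scale is $n^{-1/3}$ for the Diffused Posterior and $n^{-1/2}$ for the Concentrated Posterior.
\end{enumerate}
\end{theorem}

\section{RDP for Log-Linear Models with Conjugate Prior}\label{sec:loglin}

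In this section $\calS$ is finite, so $K$ is a polytope. A single geometric quantity then determines all three rates.

\subsection{Background: Log-Linear Models}

Define the \emph{energy} of $z\in K$ by $\en_\theta(z)=\max_{y\in K}\theta\cdot y-\theta\cdot z$. As $u\ge0$ increases, the set $\{z\in\calS:\en_\theta(z)\le u\}$ grows. Let $b(\theta)$ be the least $u$ at which it lies in no facet of $K$. Let $f(\theta)\ge b(\theta)$ be the least $u$ at which it lies in no hyperplane.

\begin{definition}
The \emph{boundary exponent} of the family is $\gamma=\sup_{\theta\ne0}f(\theta)/b(\theta)$.
\end{definition}

The exponent depends only on the point set $\calS$, and it is finite by Lemma~\ref{lem:finite}. It exceeds $1$ exactly when some half-space cuts off a subset of $\calS$ that lies in a hyperplane but in no facet.

A \emph{hierarchical log-linear model} describes records $x=(x_i)_{i\in I}$ with finitely many attributes. Each attribute takes finitely many values, two of which we label $0$ and $1$. The model is given by a family $\calD$ of subsets of $I$ that contains all singletons and is closed under taking subsets. Let $L$ be the span of the functions that depend only on $x_D$ for some $D\in\calD$. The statistic is chosen so that $1,S_1,\dots,S_d$ is a basis of $L$, and $h$ is positive on every cell. Thus $L$ is the space of affine functions of $S(x)$. The model is \emph{decomposable} if $\calD$ consists of the complete sets of a chordal graph \cite{lauritzen}.

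\paragraph{Example: No $k$-Way Interaction.}
For $k\ge3$, let $\calM_k$ be the model on $\{0,1\}^k$ in which $\calD$ contains all proper subsets of the attributes and $h$ is constant. Writing $\pi(x)=(-1)^{x_1+\dots+x_k}$, we have $L=\{\varphi:\sum_x\pi(x)\varphi(x)=0\}$. The model $\calM_3$ is the Ising model on a triangle, with external fields.

\subsection{Mechanisms and Privacy Guarantees}

\begin{theorem}\label{thm:finite}
Suppose $\calS$ is finite. If $\gamma=1$, the conditions of Theorem~\ref{thm:uniform} hold. If $\gamma>1$ they fail, and for $1<\lambda<\lambda^*$,
\[
\epsilon_n(\lambda)\asymp\log n\qquad\text{and}\qquad\epsilon_n(\lambda)=\hat\epsilon_n(\lambda)+O(\sqrt{\log n}).
\]
In that case the critical scale is $1/\log n$ for the Diffused Posterior and $n^{-(1-1/\gamma)}$ for the Concentrated Posterior.
\end{theorem}

For contingency tables the two cases are separated by a familiar condition.

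\begin{theorem}\label{thm:hier}
A hierarchical log-linear model has $\gamma=1$ if and only if it is decomposable. Hence, for every conjugate prior and every $1<\lambda<\lambda^*$, the loss $\epsilon_n(\lambda)$ is bounded for decomposable models and has order $\log n$ for all others.
\end{theorem}

For the models $\calM_k$ we can also evaluate the constant.

\begin{theorem}\label{thm:const}
The model $\calM_k$ has $\gamma=2^{k-2}$. If the prior gives all cells the same pseudo-count, then for every $\alpha_0>0$ and $1<\lambda<\lambda^*$,
\[
\epsilon_n(\lambda)=(2^k-4)\log n+O(\sqrt{\log n}).
\]
\end{theorem}

\section{Examples}

Table~\ref{tab} collects the rates. Its entries are consequences of the theorems; we report no simulations.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Family & Direct: $\epsilon_n(\lambda)$ & Diffused: $r$ & Concentrated: $m$\\
\midrule
Decomposable log-linear & bounded & $1$ & $1$\\
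Ising triangle $\calM_3$ & $\sim4\log n$ & $1/\log n$ & $n^{-1/2}$\\
$\calM_4$ & $\sim12\log n$ & $1/\log n$ & $n^{-3/4}$\\
Finite support, $\gamma>1$ & $\asymp\log n$ & $1/\log n$ & $n^{-(1-1/\gamma)}$\\
Density bounded above and below & $\asymp n$ & $n^{-1/3}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Privacy loss of direct sampling, and critical scales of the two tunable mechanisms.}\label{tab}
\end{table}

\paragraph{Achievable Privacy Levels.}
Privacy is not monotone in the size of the model. With three binary attributes, the Ising path and the saturated model are decomposable and have bounded loss. The Ising triangle lies between them and has unbounded loss.

\paragraph{Privacy-Utility Tradeoff.}
The Diffused Posterior uses an effective sample size of $rn$. The Concentrated Posterior uses all records, but shrinks their average statistic toward the prior center by the fraction $\alpha/N$. At a fixed privacy level in $\calM_4$, diffusion retains order $n/\log n$ records. Concentration forces shrinkage of order $n^{-1/4}$, far above the sampling error $n^{-1/2}$. For the family with density proportional to $e^{\theta x}$ on $[0,1]$ the comparison is reversed. Diffusion retains only order $n^{2/3}$ records, while concentration needs shrinkage of order $n^{-1/2}$.

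\section{Conclusion}

The privacy of a conjugate posterior draw is governed by the stability of its mode near the boundary of the mean space. This turns the exponential family existence theorems of \cite{gsc} into two-sided bounds, and shows which families are private uniformly in $n$. Our rates are for a fixed family and a fixed privacy target. We have not optimized their dependence on $d$, $\lambda$ or $\epsilon$. The growth we find is caused by the conjugate prior: the negative log-likelihood is convex and $\Delta$-Lipschitz, so a fixed Gaussian prior gives a bound free of $n$ \cite{gsc,gopi}, at the price of conjugacy.

\appendix
\section{Appendix}

\subsection{Proofs of the Exponential Family Theorems}

Fix $N$ and drop it from the notation. For $s\in N\inte K$, let $\bar\theta(s)=\nabla C(s)$ be the mean of $P_s$ and let $\hat\theta(s)=\psi(s/N)$ be its mode. We first compare the two.

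\begin{lemma}\label{lem:mode}
If $s$ and $s+u$ lie in $N\inte K$, then $u\cdot\bar\theta(s)\le u\cdot\hat\theta(s+u)+d$.
\end{lemma}

\begin{proof}
Let $\Phi(\theta)=NA(\theta)-s\cdot\theta$ and $\theta^*=\hat\theta(s+u)$, so that $\nabla\Phi(\theta^*)=u$. By convexity,
\[
(\theta-\theta^*)\cdot\nabla\Phi(\theta)\ge(\theta-\theta^*)\cdot u .
\]
The gradient of $\Phi$ is bounded. Since $\Phi$ is convex and $e^{-\Phi}$ is integrable, $\Phi$ grows at least linearly. Integration by parts is therefore valid, and shows that the left side has mean $d$ under $P_s$. The right side has mean $(\bar\theta(s)-\theta^*)\cdot u$.
\end{proof}

We estimate the modulus through two simpler quantities:
\[
R(t)=\max_{\mu\in(1-t)K}\|\psi(\mu)\|,\qquad V(t)=\min_{\mu\in(1-t)K}\lambda_{\min}\big(\nabla^2A(\psi(\mu))\big).
\]
The function $R$ is nonincreasing, and $V$ is positive and nondecreasing.

\begin{lemma}\label{lem:modulus}
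For $0<t\le t'\le1$ and $\ell,j>0$:
\begin{enumerate}
\item[(i)] $\omega(t,j\ell)\le\lceil j\rceil\,\omega(t,\ell)$.
\item[(ii)] $R(t)-R(t')\le\omega(t,t')$ and $\omega(t,\ell)\le2R(t)$.
\item[(iii)] $\omega(t,\ell)\le\Delta^2\ell/V(t)$.
\item[(iv)] If $t\le\frac12$ and $\ell\le1$, then $\omega(t,\ell)\ge\frac12\log(1+c\ell/V(t))$, where $c>0$ depends only on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), divide the segment from $\mu$ to $\mu'$ into $\lceil j\rceil$ equal parts. For (ii), compare $(1-t)y$ with $(1-t')y$ for $y\in K\subseteq K-K$, and use the triangle inequality. For (iii), integrate $\nabla\psi=(\nabla^2A\circ\psi)^{-1}$ along the segment.

For (iv), write $\omega=\omega(t,\ell)$. Let $\mu$ attain $V(t)$, with unit eigenvector $u$. Choose $y\in(1-t)K$ such that $v=y-\mu$ has $|u\cdot v|\ge(1-t)\|u\|/2$. Then $(u\cdot v)^2\ge c$ for a constant depending only on $K$. For $0\le\xi\le\ell$ put $\theta_\xi=\psi(\mu+\xi v)$, so that $\|\theta_\xi-\theta_0\|\le\omega$.

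It follows that $d\nu_{\theta_\xi}/d\nu_{\theta_0}\le e^\omega$. A variance is the least second moment about a constant, so $\nabla^2A(\theta_\xi)\preceq e^\omega\nabla^2A(\theta_0)$. Therefore
\[
\omega\ge v\cdot(\theta_\ell-\theta_0)=\int_0^\ell v^\top\nabla^2A(\theta_\xi)^{-1}v\,d\xi\ge\frac{c\ell e^{-\omega}}{V(t)} .
\]
The claim follows from $\omega e^\omega\le e^{2\omega}-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The upper bound.} Let neighboring data sets give the parameters $s$ and $s+v$. Both lie in $rnK$, and $\pm v\in r(K-K)\subseteq rwK$. Hence $s+\xi v\in(N-a)K$ for $-\tau\le\xi\le\lambda+\tau$. On this interval define the convex functions
\[
g(\xi)=C(s+\xi v),\qquad\hat g(\xi)=NA^*\big((s+\xi v)/N\big).
\]
Their derivatives are $v\cdot\bar\theta(s+\xi v)$ and $v\cdot\hat\theta(s+\xi v)$. By the definition of the modulus,
\begin{equation}\label{eq:W}
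\hat g'(\lambda+\tau)-\hat g'(-\tau)\le W .
\end{equation}
Lemma~\ref{lem:mode} with $u=\pm\tau v$ gives, for $0\le\xi\le\lambda$,
\begin{equation}\label{eq:sandwich}
\hat g'(\xi-\tau)-d/\tau\le g'(\xi)\le\hat g'(\xi+\tau)+d/\tau .
\end{equation}
By \eqref{eq:renyi}, the divergence $D_\lambda(P_{s+v}\|P_s)$ equals
\[
J[g]=\frac1{\lambda-1}\int_1^\lambda g'-\int_0^1g',
\]
where the first term is read as $g'(1)$ when $\lambda=1$. Convexity gives $J[g]\le g'(\lambda)-g'(0)$. Now \eqref{eq:W} and \eqref{eq:sandwich} give \eqref{eq:upper}.

\emph{The approximation.} By \eqref{eq:sandwich} and the monotonicity of $\hat g'$,
\[
|g'(\xi)-\hat g'(\xi)|\le\hat g'(\xi+\tau)-\hat g'(\xi-\tau)+d/\tau .
\]
Moreover
\[
\int_0^\lambda\big(\hat g'(\xi+\tau)-\hat g'(\xi-\tau)\big)d\xi=\int_{\lambda-\tau}^{\lambda+\tau}\hat g'-\int_{-\tau}^{\tau}\hat g'\le2\tau W .
\]
So $|J[g]-J[\hat g]|$ is at most the right side of \eqref{eq:exact}. Taking suprema over neighboring pairs proves \eqref{eq:exact}.

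\emph{The lower bound.} It suffices to treat $\varepsilon=\epsilon_n(1;r,m)$. By continuity we may let the statistics of the records range over $Z=\overline{S(\calX)}$, whose convex hull is $K$. The function
\[
F_s(y)=D_1(P_s\|P_y)=C(y)-C(s)-\bar\theta(s)\cdot(y-s)
\]
is nonnegative and convex in $y$.

Let $s,s'$ come from neighboring data sets, and let $z$ be the contribution of their $n-1$ common records. Both $F_s$ and $F_{s'}$ take values in $[0,\varepsilon]$ on $z+rZ$, and hence on $z+rK$. Their difference is affine with gradient $\bar\theta(s')-\bar\theta(s)$. Thus $r\|\bar\theta(s')-\bar\theta(s)\|\le2\varepsilon$. If the data sets instead differ in at most $j$ records, then $r\|\bar\theta(s')-\bar\theta(s)\|\le2j\varepsilon$ and $s'-s\in jr(K-K)$. Consequently
\begin{equation}\label{eq:group}
F_s(s')\le F_s(s')+F_{s'}(s)=(\bar\theta(s')-\bar\theta(s))\cdot(s'-s)\le2j^2\varepsilon .
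\end{equation}

We pass from data sets to arbitrary points with the Shapley--Folkman lemma \cite{schneider}. It states that each point of $(n-1)K$ is a sum of $n-1$ points of $K$, of which at most $d$ lie outside $Z$.

Fix $y\in r(n-1)K$ and put $j=\min(d+1,n)$. Then $y\in z+r(j-1)K$, where $z$ is the contribution of some $n-j$ records. Let $s$ come from any data set that extends these records. By \eqref{eq:group} and convexity, $F_s\le B:=2(d+1)^2\varepsilon$ on
\[
z+rjK\ \supseteq\ y+rK\ \supseteq\ y+3\sigma r(K-K),\qquad\text{where }\sigma=\frac1{3w}.
\]
Take $y'\in y+\sigma r(K-K)$ and $v\in r(K-K)$. Apply Lemma~\ref{lem:mode} at $y'+\sigma v$ with $u=-\sigma v$, and then use convexity:
\[
\sigma v\cdot\big(\hat\theta(y')-\bar\theta(s)\big)\le\sigma v\cdot\nabla F_s(y'+\sigma v)+d\le F_s(y'+2\sigma v)-F_s(y'+\sigma v)+d\le B+d .
\]
Maximizing over $v$ gives $r\|\hat\theta(y')-\bar\theta(s)\|\le3w(B+d)$. This also holds for $y'=y$, so $r\|\hat\theta(y')-\hat\theta(y)\|\le6w(B+d)$.

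Since $r(n-1)/N=1-(\alpha+r)/N$, Lemma~\ref{lem:modulus}(i) and $w\ge2$ now give
\[
r\,\omega\Big(\frac{\alpha+r}N,\frac rN\Big)\le\lceil3w\rceil\,6w(B+d)\le21w^2\cdot8d^2(\varepsilon+1).
\]
This is \eqref{eq:lower}.
\end{proof}

All critical scales come from the following consequence.

\begin{lemma}\label{lem:calib}
Fix $\lambda>1$ and $\epsilon>0$. There are $c_0,M_0>0$, independent of $n,r,m$, with the following properties. If $r/\alpha\le c_0$ and $r\,\omega(\frac{\alpha}{2N},\frac rN)\le c_0$, then Algorithm~\ref{alg} is $(\lambda,\epsilon)$-RDP. If $r\,\omega(\frac{\alpha+r}{N},\frac rN)>M_0$, then it is not.
\end{lemma}

\begin{proof}
Take $\tau=4d/\epsilon$ in \eqref{eq:upper}. For small $c_0$ we have $a\ge\alpha/2$, and then $W\le\lceil\lambda+2\tau\rceil c_0\le\epsilon/2$. The second claim follows from \eqref{eq:lower}.
\end{proof}

In both conditions the first argument of $\omega$ has order $\alpha/N$, because $r\le1$ and $\alpha\ge\alpha_0$.

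Define the \emph{depth} of $\mu\in\inte K$ as $\rho(\mu)=\max\{t\le1:\mu\in(1-t)K\}$. In terms of the support function $\sigma_K$,
\begin{equation}\label{eq:depth}
\rho(\mu)=\min_{u:\,\sigma_K(u)=1}(1-u\cdot\mu)\asymp\operatorname{dist}(\mu,\partial K).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By \eqref{eq:depth}, condition (c) says that $V(t)\gtrsim t$ on $(0,1]$. If it holds, Lemma~\ref{lem:modulus}(iii) gives $\omega(t,\ell)\lesssim\ell/t$. Then \eqref{eq:upper} with $\tau=(\lambda^*-\lambda)/2$ gives (a). The conversion from RDP to DP shows that (a) implies (b).

Next suppose that $\epsilon_n(1)$ is bounded, and put $t_n=(\alpha_0+1)/(\alpha_0+n)$. By \eqref{eq:lower} and Lemma~\ref{lem:modulus}(iv), $V(t_n)\gtrsim t_n$ for large $n$. Since $V$ is positive and nondecreasing and $t_{n+1}\asymp t_n$, condition (c) follows.

So if (c) fails, there are neighboring posteriors $P,Q$ with $D=D_1(P\|Q)$ arbitrarily large. The variable $Y=\log(dP/dQ)$ is a nonconstant affine function of $\theta$. Under $P$ it therefore has a log-concave density, with mean $D$ and some variance $\varsigma^2$. A log-concave density on the line with variance $\varsigma^2$ is bounded by $1/\varsigma$ \cite[Lemma 5.5]{lv}. Together with Chebyshev's inequality, this gives for $0<u<D$
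\[
P(|Y|\le u)\le\min\Big\{\frac{2u}{\varsigma},\frac{\varsigma^2}{(D-u)^2}\Big\}\le\Big(\frac{2u}{D-u}\Big)^{2/3}.
\]
Also $P(Y<-u)\le e^{-u}$, because $\E_Pe^{-Y}=1$. Hence
\[
1-\mathrm{TV}(P,Q)=\E_P\min(1,e^{-Y})\le2e^{-u}+\Big(\frac{2u}{D-u}\Big)^{2/3}.
\]
With $u=\sqrt D$ this tends to $0$ as $D\to\infty$. There are thus events $U$ with $P(U)\to1$ and $Q(U)\to0$, and (b) fails.

Finally, under (c) we have $r\,\omega(\frac\alpha{2N},\frac rN)\lesssim r^2/\alpha$. By Lemma~\ref{lem:calib}, both critical scales equal $1$.
\end{proof}

For continuous families we need one more estimate.

\begin{lemma}\label{lem:density}
Under the hypothesis of Theorem~\ref{thm:cont}(b), $\omega(t,\ell)\lesssim\ell/t^2$. There is $t_0>0$ such that $\omega(t,\ell)\gtrsim\ell/t^2$ whenever $\ell\le t\le t_0$.
\end{lemma}

\begin{proof}
Fix $\theta$, and put $\mu=\nabla A(\theta)$ and $\kappa=1/(1+\|\theta\|)$. Let $z^*\in K$ be a zero of $\en_\theta(z)=\sigma_K(\theta)-\theta\cdot z$, and let $K_u=\{z\in K:\en_\theta(z)\le u\}$. For $u\ge1$ we have $z^*+(K_u-z^*)/u\subseteq K_1$, so $\vol K_u\le u^d\vol K_1$. Summing over integer levels gives
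\[
\vol K_1\lesssim\int_Ke^{-\en_\theta}\,dz\le\int_K(1+\en_\theta)e^{-\en_\theta}\,dz\lesssim\vol K_1 .
\]
Hence $\E_{\nu_\theta}\en_\theta\lesssim1$, and $\nu_\theta$ dominates a fixed multiple of the uniform law on $K_1$. The first fact gives
\[
\rho(\mu)\|\theta\|/w\le\rho(\mu)\,\sigma_K(\theta)\le\en_\theta(\mu)\lesssim1,
\]
so $\rho(\mu)\lesssim\kappa$.

Let $\varphi$ be affine, and let $y$ maximize $|\varphi|$ on $K_1$. Since $K_1\supseteq z^*+\kappa(K-z^*)$, we have $|\varphi(y)|\ge\kappa\|\nabla\varphi\|/2$. On $y+\frac14(K_1-y)$, which has relative volume $4^{-d}$, we have $|\varphi|\ge|\varphi(y)|/2$. The second fact therefore gives
\[
\E_{\nu_\theta}|\varphi|\gtrsim\kappa\|\nabla\varphi\| .
\]
Taking $\varphi(z)=u\cdot(z-\mu)$ shows that $\lambda_{\min}(\nabla^2A(\theta))\gtrsim\kappa^2$. Taking $\varphi(z)=1-u\cdot z$ with $\sigma_K(u)=1$, and using \eqref{eq:depth}, shows that $\rho(\mu)\gtrsim\kappa$.

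Thus $1+R(t)\asymp1/t$ and $V(t)\gtrsim t^2$. The upper bound is now Lemma~\ref{lem:modulus}(iii). For a large constant $M$ and $t\le t_0=1/M$, we have $R(t)-R(Mt)\gtrsim1/t$. Parts (i) and (ii) of that lemma give $\lceil Mt/\ell\rceil\,\omega(t,\ell)\gtrsim1/t$, which is the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
(a) Suppose that $\sum_n\epsilon_n(1)/n^2<\infty$. Let $t_n=(\alpha_0+1)/(\alpha_0+n)$ and $R_i=R(t_{2^i})$. For $i\ge1$ and $2^i\le n<2^{i+1}$, Lemma~\ref{lem:modulus}(i),(ii) and \eqref{eq:lower} give
\[
0\le R_i-R_{i-1}\le R(t_n)-R(t_{2^{i-1}})\le\omega(t_n,t_{2^{i-1}})\lesssim\omega(t_n,1/N)\lesssim1+\epsilon_n(1).
\]
Divide by $n^2$ and sum over $n$. This gives $\sum_i2^{-i}(R_i-R_{i-1})<\infty$. Hence $\sum_i2^{-i}R_i<\infty$, and so $\int_0^1R<\infty$. For $\mu=\nabla A(\theta)$,
\[
D_1(\nu_\theta\|\nu)=A^*(\mu)=A^*(0)+\int_0^1\mu\cdot\psi(\xi\mu)\,d\xi\le A^*(0)+\int_0^1R=:M .
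\]
If $\theta$ exposes the point $z$ of $K$, then $\nu_{u\theta}$ converges weakly to the point mass at $z$ as $u\to\infty$. Lower semicontinuity of $D_1$ gives $\nu(\{z\})\ge e^{-M}$. So $K$ has finitely many exposed points, and each is an atom. A convex body is the closed convex hull of its exposed points (Straszewicz's theorem, see \cite{schneider}). Thus $K$ is a polytope whose vertices are atoms. The last claim of (a) holds because $\sum_{n\ge2}1/(n\log^2n)<\infty$.

(b) Lemma~\ref{lem:density} with \eqref{eq:lower} and \eqref{eq:upper} gives $\epsilon_n(\lambda)\asymp n$. In \eqref{eq:exact} take $\tau=n^{-1/2}$, for which $W\lesssim n$.

By the same lemma, the two quantities $r\omega$ in Lemma~\ref{lem:calib} are $\lesssim r^2N/\alpha^2$, and the second is $\gtrsim r^2N/\alpha^2$ once $\alpha/N$ is small. For the Diffused Posterior this expression has order $r^2+r^3n$, and $\alpha/N\to0$ uniformly over $r\ge n^{-1/3}$. For the Concentrated Posterior it has order $m+m^2n$, and $\alpha/N\to0$ uniformly over $m\ge n^{-1/2}$. The critical scales follow.
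\end{proof}

\subsection{Proofs in Section~\ref{sec:loglin}}

\subsubsection{Finite Support}

\begin{lemma}\label{lem:finite}
If $\calS$ is finite, then $\gamma<\infty$, $R(t)\lesssim\log(2/t)$ and $V(t)\asymp t^\gamma$ on $(0,1]$.
\end{lemma}

\begin{proof}
Let $F$ range over the facets of $K$, and let $T$ range over the affinely spanning subsets of $\calS$. Then
\[
b(\theta)=\max_F\min_{z\in\calS\setminus F}\en_\theta(z),\qquad f(\theta)=\min_T\max_{z\in T}\en_\theta(z).
\]
Both functions are continuous and positively homogeneous. For $\theta\ne0$ the points of zero energy lie in a facet, so $b(\theta)>0$. By compactness, $b(\theta)\asymp\|\theta\|$, and $\gamma$ is finite and attained.

Uniformly in $\theta$ we have $\nu_\theta(\{z\})\asymp e^{-\en_\theta(z)}$ for $z\in\calS$. Let $\varphi_F$ be the affine function that vanishes on $F$ and equals $1$ at the origin. It is positive on $\calS\setminus F$, so
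\begin{equation}\label{eq:b}
\rho(\nabla A(\theta))=\min_F\E_{\nu_\theta}\varphi_F\asymp e^{-b(\theta)} .
\end{equation}
We claim that also
\begin{equation}\label{eq:f}
\lambda_{\min}(\nabla^2A(\theta))\asymp e^{-f(\theta)} .
\end{equation}
Some spanning set $T$ has all its masses $\gtrsim e^{-f(\theta)}$. There are finitely many such sets, so $\sum_{z\in T}(u\cdot z-c)^2\gtrsim1$ for all unit vectors $u$ and all real $c$. This gives the lower bound in \eqref{eq:f}. The points of energy less than $f(\theta)$ lie in a hyperplane, and the variance in its normal direction is $\lesssim e^{-f(\theta)}$. This gives the upper bound.

If $\rho(\nabla A(\theta))\ge t$, then $b(\theta)\le\log(1/t)+O(1)$ by \eqref{eq:b}. Hence $R(t)\lesssim\log(2/t)$, and $V(t)\gtrsim t^\gamma$ because $f\le\gamma b$.

For the converse, choose $\theta^*$ with $b(\theta^*)=1$ and $f(\theta^*)=\gamma$. For a small constant $c$ and $t\le c$, the mean at $\theta=\log(c/t)\,\theta^*$ has depth at least $t$ by \eqref{eq:b}. So $V(t)\lesssim t^\gamma$ by \eqref{eq:f}. For $t>c$ this bound is immediate.
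\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:finite}, $V(t)\gtrsim t$ holds exactly when $\gamma=1$. Suppose that $\gamma>1$. Lemmas~\ref{lem:modulus} and \ref{lem:finite} give
\begin{equation}\label{eq:finmod}
\tfrac12\log(1+c\ell/t^\gamma)\le\omega(t,\ell)\lesssim\min\{\log(2/t),\ \ell/t^\gamma\},
\end{equation}
where the left inequality requires $t\le\frac12$ and $\ell\le1$.

For the Direct Posterior, $t\asymp\ell\asymp1/n$ and both sides of \eqref{eq:finmod} have order $\log n$. Theorem~\ref{thm:main} gives $\epsilon_n(\lambda)\asymp\log n$. The error term follows from \eqref{eq:exact} with $\tau=(\log n)^{-1/2}$.

For the Diffused Posterior, \eqref{eq:finmod} gives $r\omega\lesssim r\log n$ in Lemma~\ref{lem:calib}. If $r\ge1/\log n$, then $N\ge n/\log n$. So $t\to0$, and $\ell/t^\gamma\asymp rN^{\gamma-1}\ge n^{(\gamma-1)/2}$ for large $n$. Hence $r\omega\gtrsim r\log n$ in this range, and the critical scale is $1/\log n$.

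For the Concentrated Posterior,
\[
\ell/t^\gamma\asymp N^{\gamma-1}/\alpha^\gamma\asymp m+m^\gamma n^{\gamma-1}.
\]
This is small when $mn^{1-1/\gamma}$ is small, and large when $mn^{1-1/\gamma}$ is large. In the latter case $t\to0$. Now \eqref{eq:finmod} and Lemma~\ref{lem:calib} give the critical scale.
\end{proof}

\subsubsection{Decomposability}

Call a cell $x$ of $\calM_k$ even or odd according as $\pi(x)=1$ or $\pi(x)=-1$. Each class has $H=2^{k-1}\ge4$ cells.

\begin{lemma}\label{lem:parity}
The model $\calM_k$ has $\gamma=H/2$.
\end{lemma}

\begin{proof}
A set of cells lies in a hyperplane exactly when a nonzero element of $L$ vanishes on it. This happens exactly when the set omits at least two cells. The set lies in a facet exactly when a nonzero nonnegative element of $L$ vanishes on it. This happens exactly when it omits both an even cell and an odd cell.

So $f(\theta)$ is the second largest energy, counted with multiplicity, and $b(\theta)$ is the smaller of the largest even energy and the largest odd energy. The energy functions are exactly the elements of $L$ with minimum zero.

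By symmetry suppose that $b$ is the largest even energy. If $f>b$, the two largest energies belong to odd cells, and
\[
2f\le\sum_{\text{odd}}\en_\theta=\sum_{\text{even}}\en_\theta\le Hb .
\]
Equality holds for the energy that is $1$ on the even cells, $H/2$ on two odd cells and $0$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
The exponent $\gamma$ does not depend on $h$, so we take $h$ constant.

\emph{Decomposable models.} Each $p(x|\theta)$ is the product of its clique marginals divided by the product of its separator marginals \cite{lauritzen}. The indicator of a marginal cell of a clique or separator lies in $L$. Its probability is therefore an affine function $\varphi$ of the mean, nonnegative on $K$ and positive at $0$. On $(1-t)K$ we have $\varphi\ge t\varphi(0)$.

So $\mu\mapsto\log p(x|\psi(\mu))$ is $O(1/t)$-Lipschitz on $(1-t)K$. Since $\|\theta-\theta'\|$ is the oscillation in $x$ of $\log p(x|\theta)-\log p(x|\theta')$, we obtain $\omega(t,\ell)\lesssim\ell/t$. By \eqref{eq:upper} the loss is bounded, and Theorem~\ref{thm:finite} forces $\gamma=1$.

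\emph{Non-decomposable models.} We first find a face of $K$ whose support points are affinely isomorphic to those of some $\calM_k$. The zero set of a nonnegative element of $L$ is the set of cells on a face. The affine functions on that face are the restrictions of the elements of $L$.

Suppose some minimal non-member $U$ of $\calD$ has size $k\ge3$. Use the function
\[
\sum_{i\notin U}\mathbf 1[x_i\ne0]+\sum_{i\in U}\mathbf 1[x_i\notin\{0,1\}] .
\]
Its zero set is a copy of $\{0,1\}^U$, on which $L$ restricts to the space of $\calM_k$.

Otherwise $\calD$ consists of the complete sets of a graph, and this graph has a chordless cycle $U=\{i_1,\dots,i_l\}$ with $l\ge4$. Add $\sum_{j=3}^{l-1}\mathbf 1[x_{i_j}\ne x_{i_{j+1}}]$ to the function above. The zero set is parametrized by $(x_{i_1},x_{i_2},x_{i_3})\in\{0,1\}^3$. On it $L$ restricts to the span of the functions of two of these coordinates, which is the space of $\calM_3$.

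Call a face $F$ of $K$ \emph{bad} if there is an affine function $\varphi$, with no zero on $\calS\cap F$, such that $T=\{z\in\calS\cap F:\varphi(z)<0\}$ is nonempty, lies in no proper face of $F$, and has affine dimension less than $\dim F$. Thus $K$ itself is bad exactly when $\gamma>1$. The face found above is bad by Lemma~\ref{lem:parity}. It remains to show that if a bad face $F$ is a facet of a face $F'$, then $F'$ is bad.

Let $\varphi_0$ be affine, zero on $F$ and positive on $F'\setminus F$. For $z\in\calS\cap(F'\setminus F)$ the vectors $(z,1)/\varphi_0(z)$ are distinct. After a small perturbation of $\varphi$, which keeps its signs on $\calS\cap F$, the ratios $\varphi(z)/\varphi_0(z)$ are therefore distinct. Let $z'$ have the smallest ratio, and choose $c$ slightly larger than that ratio.

Then $\varphi-c\varphi_0$ has no zero on $\calS\cap F'$, and it is negative there exactly on $T\cup\{z'\}$. This set has dimension at most $\dim T+1<\dim F'$. A face containing it meets $F$ in a face containing $T$, so it contains both $F$ and $z'$, and hence contains $F'$. So $F'$ is bad. By induction $K$ is bad, and $\gamma>1$.
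\end{proof}

\subsubsection{The Exact Constant}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Lemma~\ref{lem:parity} gives $\gamma$. By Theorem~\ref{thm:finite} it suffices to show that $\hat\epsilon_n(\lambda)=2(H-2)\log n+O(1)$.

Consider a data set with statistic $s$, and move one record from cell $y'$ to cell $y$, so that $v=S(y)-S(y')$. For $0\le\xi\le\lambda$, let $c(\xi)$ be the original table of counts, plus $\alpha_0/2^k$ in each cell, plus $\xi(\mathbf 1_y-\mathbf 1_{y'})$. Let $q_x(\xi)=Np(x|\hat\theta(s+\xi v))>0$ be the fitted counts. The tables $q$ and $c$ have the same total and the same sufficient statistics, and $\log q\in L$. Hence, for a scalar $\zeta(\xi)$,
\begin{equation}\label{eq:fit}
q=c+\zeta\pi,\qquad\sum_x\pi(x)\log q_x=0,\qquad\hat g'=\log(q_y/q_{y'}).
\end{equation}

\emph{Upper bound.} We have $J[\hat g]\le\hat g'(\lambda)-\hat g'(0)$, so we compare the endpoints $\xi=0$ and $\xi=\lambda$. If $|\zeta(\lambda)-\zeta(0)|>\lambda$, all fitted counts of one parity increase and all others decrease. This contradicts the middle equation of \eqref{eq:fit}. So each $q_x$ changes by at most $2\lambda$.

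Write $\log q=\log^+q-\log^-q$ for the positive and negative parts, and put
\[
\Sigma=\sum_x\pi(x)\log^+q_x=\sum_x\pi(x)\log^-q_x .
\]
Since $\log^+$ is Lipschitz, each $\log^+q_x$ changes by $O(1)$, and so does $\Sigma$. Exchanging the names of the two classes if necessary, assume that $\Sigma(0)\ge0$.

For $x$ even and $x'$ odd, $\mathbf 1_x+\mathbf 1_{x'}$ is a nonnegative element of $L$. The mean $(s+\xi v)/N$ has depth at least $w(\lambda^*-\lambda)/N$, so $q_x+q_{x'}\gtrsim1$. At each endpoint, therefore, at least one class has all its fitted counts $\gtrsim1$. Since $\Sigma\ge-O(1)$, at both endpoints
\[
\sum_{\text{odd}}\log^-q_x=O(1),\qquad\sum_{\text{even}}\log^-q_x=\Sigma(0)+O(1).
\]

Call an even cell small if its fitted count is below $1$ at one of the endpoints. If at most one cell is small, the last display shows that every $\log^-q_x$ changes by $O(1)$. If at least two are small, their fitted counts are at most $1+2\lambda$ at both endpoints, and so $\Sigma(0)\le(H-2)\log N+O(1)$. In both cases each $\log q_x$ changes by at most $(H-2)\log n+O(1)$. By \eqref{eq:fit},
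\[
J[\hat g]\le2(H-2)\log n+O(1).
\]

\emph{Lower bound.} Let $y$ and $y'$ be distinct odd cells. Put two records in $y'$, and spread the rest as evenly as possible over the $H-2$ odd cells other than $y$ and $y'$. Then $q_y-q_{y'}=2(\xi-1)$.

Positivity of the even fitted counts and of $q_y+q_{y'}$ gives $\zeta=O(1)$. So the even fitted counts are $O(1)$, and the other $H-2$ odd ones have order $n$. By \eqref{eq:fit}, $q_yq_{y'}\lesssim n^{-(H-2)}$. The larger of $q_y$ and $q_{y'}$ is at least $2|\xi-1|$. Therefore, for $\xi\ne1$,
\[
\operatorname{sign}(\xi-1)\,\hat g'(\xi)\ge(H-2)\log n+2\log|\xi-1|-O(1).
\]
Averaging over $[0,1]$ and over $[1,\lambda]$ gives $J[\hat g]\ge2(H-2)\log n-O(1)$. Finally, $2(H-2)=2^k-4$.
\end{proof}

\end{document}
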